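\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hol}{\mathcal{O}}

\title{Enlarged Controllability of Caputo Sub-Diffusion Processes\\
at Two Final Times: a Lower Bound on the Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Caputo diffusion equation of order $0<\alpha<1$ on a bounded
domain of $\mathbb{R}^d$, with Dirichlet conditions and one strategic zone or
pointwise actuator. For $d\geq2$ we prove that, if a linear space $Y$ of initial
data can be steered into a subspace $G$ at two different final times, by
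unrelated controls, then $\dim G\geq\dim Y-1$. The term $-1$ is needed only for a
zone actuator with $\alpha<1/2$. The resulting bound is attained for zone
actuators, and for pointwise actuators when $d\leq3$. The data that can be steered
to zero at a given time are dense, but each of them, unless it is a multiple of
the actuator profile, can be steered to zero at no other time. For $d=1$, these
data do not depend on the time. A M\"untz condition separates the two behaviors
exactly. The lower bound rests on the fact, proved here, that no two zeros of the
Mittag-Leffler function $E_\alpha$ lie on the same ray from the origin.

\medskip
\noindent\textbf{Keywords:} Caputo sub-diffusion, enlarged controllability,
dependence on the final time, zeros of Mittag-Leffler functions, zone and
pointwise actuators.
\end{abstract}

\section{Introduction}

Fractional time derivatives are a standard model for diffusion in media that trap
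particles for long periods \cite{MK,Pod}. The resulting equations have memory, and
their high frequencies decay only algebraically \cite{SY}. Both features make it
hard to steer the state exactly. It is therefore natural to ask only that the
final state belong to a given subspace $G$. This is the enlarged controllability
of Lions \cite{Lions}.

Karite, Boutoulout and Torres \cite{KBT} brought this notion to Caputo
sub-diffusion with one zone or pointwise actuator. In Section~4 of their paper they
state that, if the actuator acts on every eigenfunction, then enlarged
controllability holds, with no restriction on the final time $T$ or on the closed
subspace $G$. Their definition leaves the space of initial data unspecified. We ask
how large that space can be.

Some obstructions are known. L\"u and Zuazua \cite{LZ} proved that time-fractional
systems are not controllable to permanent rest; see \cite{IP} for the heat equation
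with memory. This says nothing against the single condition $y(T)=0$. Recently,
Chorfi, Et-tahri and Maniar \cite{CEM} showed that, with bounded controls
distributed on a non-dense open set, some datum in $L^2$ cannot be steered to zero
at time $T$. These theorems allow many more controls than one actuator provides, but
they leave room for the statement of \cite{KBT} to hold on a smaller, dense space of
data. Classical theory makes this plausible. For a semigroup, the space of null
controllable data increases with $T$. For the half-heat equation, which is not null
controllable either (see \cite{MZ} for one actuator), Hartmann and Koenig \cite{HK}
proved that this space is independent of $T$ when the control acts on an arc of the
circle. See also \cite{Seid} for the time invariance of reachable sets.

We show that sub-diffusion behaves differently. Let $Y_T(G)$ be the space of data
that can be steered into $G$ at time $T$. For one strategic actuator in dimension
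$d\geq2$, every $Y_T(G)$ is dense in $L^2(\Omega)$, and yet
\begin{equation}\label{eq:intro}
\dim\big(Y_{T_1}(G)\cap Y_{T_2}(G)\big)\leq\dim G+\dim Z
\qquad\text{whenever }T_1\neq T_2 .
\end{equation}
Here $Z$ is the line spanned by the profile of a zone actuator if $\alpha<1/2$, and
$Z=\{0\}$ in all other cases (Theorem~\ref{thm:main} and Corollary~\ref{cor:one}).
So, for a finite dimensional target, no infinite dimensional space of data makes the
statement of \cite{KBT} true at two final times. A datum outside $Z$ can be steered
to zero at one time at most, and allowing more time destroys controllability.

We also determine the limits of this phenomenon. For one actuator, it occurs exactly
when $\sum\lambda^{-1/(2-\alpha)}=\infty$, the sum being over the distinct excited
eigenvalues. Otherwise, in particular for $d=1$, the space $Y_T(\{0\})$ is
independent of $T$ (Theorem~\ref{thm:dich}). If $d\geq2$ and the spectrum is simple,
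the bound persists for any number of generic zone actuators, but fails for a specially
designed pair (Theorem~\ref{thm:several}).

We use the moment formulation of Fattorini and Russell \cite{FR}. The exponent
$1/(2-\alpha)$ is that of Djrbashian's M\"untz theorem for Mittag-Leffler functions
\cite{Dj}, and Lemma~\ref{lem:interp} adapts the classical theory of incomplete
systems of exponentials \cite{Sch}. The new step is to compare two final times through
the complex zeros of $E_\alpha$. These zeros have been studied at length
\cite{PS,Sed}, but we know of no earlier proof that their arguments are all different.

Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:zeros} deals with the
zeros of $E_\alpha$. The lower bound is proved in Section~\ref{sec:main}, and its
hypothesis is examined in Section~\ref{sec:limits}. Examples for both kinds of
actuators follow in Section~\ref{sec:ex}, and open questions in
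Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

Let $\Omega\subset\mathbb{R}^d$ be a smooth bounded domain or a box, and let
$0<\alpha<1$. States and controls are real. We study the system
\begin{equation}\label{eq:sys}
\begin{cases}
{}^{C}D^\alpha y(t)=\Delta y(t)+\sum_{j=1}^m f^j u_j(t), & 0<t<T,\\
y(t)|_{\partial\Omega}=0,\qquad y(0)=y^0\in L^2(\Omega).
\end{cases}
\end{equation}
Each $f^j$ is either a zone actuator, that is, a function in $L^2(\Omega)$, or a
pointwise actuator $\delta_b$ with $b\in\Omega$. If $m=1$, we write $f$ and $u$.
Let $(w_n)$ be an orthonormal basis of Dirichlet eigenfunctions, with
$-\Delta w_n=\lambda_nw_n$ and $0<\lambda_1\leq\lambda_2\leq\cdots$. By Weyl's law,
$\lambda_n\sim cn^{2/d}$. We write $y_n=\langle y,w_n\rangle$. The coefficients
$f^j_n$ grow at most polynomially.

With $E_{\alpha,\beta}(z)=\sum_{i\geq0}z^i/\Gamma(\alpha i+\beta)$ and
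$E_\alpha=E_{\alpha,1}$, put
\[
e_t(\lambda)=E_\alpha(-\lambda t^\alpha),\qquad
k_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha),\qquad
F_u(\lambda)=\int_0^Tk_\lambda(t)\,u(T-t)\,dt .
\]
The mild solution of \eqref{eq:sys} used in \cite{KBT} satisfies
\begin{equation}\label{eq:mild}
y(T)_n=e_T(\lambda_n)\,y^0_n+\sum_{j=1}^mF_{u_j}(\lambda_n)f^j_n .
\end{equation}
We allow all square integrable controls for which these integrals converge absolutely:
\[
U_T=\Big\{u\in L^2(0,T):\ \int_0^Tt^{\alpha-1}|u(T-t)|\,dt<\infty\Big\},
\qquad \F_T=\{F_u:u\in U_T\}.
\]
The space $U_T$ contains $L^\infty(0,T)$, and equals $L^2(0,T)$ if $\alpha>1/2$.
The elements of $\F_T$ are entire functions. Delaying a control shows that $\F_T$
increases with $T$.

\begin{definition}
For a subspace $G\subset L^2(\Omega)$, we denote by $Y_T(G)$ the linear space of
those $y^0\in L^2(\Omega)$ for which there are $u_1,\dots,u_m\in U_T$ such that the
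numbers \eqref{eq:mild} are the coefficients of an element of $G$. We write $Y_T(0)$
when $G=\{0\}$.
\end{definition}

Thus the system is $G$-controllable at time $T$ in the sense of \cite{KBT}, on a space
$Y$ of data, when $Y\subset Y_T(G)$.

\begin{definition}[See \cite{EP}]
The actuators are \emph{strategic} if no eigenfunction $w$ satisfies
$\langle f^j,w\rangle=0$ for all $j$. For $m=1$, this means that the spectrum is simple
and $f_n\neq0$ for all $n$.
\end{definition}

We recall some standard facts \cite{Pod,SY}. For $\lambda>0$ one has $e_t(\lambda)>0$,
$k_\lambda\geq0$ and $\int_0^\infty k_\lambda=1/\lambda$. The Laplace transforms in $t$
of $k_\lambda(t)$ and $e_t(\lambda)$ are $1/(p^\alpha+\lambda)$ and
$p^{\alpha-1}/(p^\alpha+\lambda)$. They give
\begin{equation}\label{eq:res}
F_{k_\mu*u}(\lambda)=-\frac{F_u(\lambda)-F_u(\mu)}{\lambda-\mu},\qquad
F_{t\mapsto e_t(\mu)}(\lambda)=-\frac{e_T(\lambda)-e_T(\mu)}{\lambda-\mu},
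\end{equation}
where $*$ is convolution on $(0,t)$, and
\begin{equation}\label{eq:ustar}
F_{u_*}=e_T\qquad\text{for}\quad u_*(t)=t^{-\alpha}/\Gamma(1-\alpha).
\end{equation}
If $u\in U_T$ and $\mu\in\mathbb{R}$, then $k_\mu*u\in U_T$, by Young's inequality and
Fubini's theorem. The control $u_*$ belongs to $U_T$ if and only if $\alpha<1/2$.
We therefore set
\[
Z=\begin{cases}
\operatorname{span}\{f^j:\ f^j\text{ is a zone actuator}\}, & \alpha<1/2,\\
\{0\}, & \alpha\geq1/2 .
\end{cases}
\]
By \eqref{eq:mild} and \eqref{eq:ustar}, $Z\subset Y_T(0)$ for every $T$.

\begin{lemma}[{See \cite[Theorems 1.3 and 1.4]{Pod}}]\label{lem:asym}
Let $\chi=1$ if $|\arg z|\leq3\pi\alpha/4$, and $\chi=0$ otherwise. For real $\beta$
and every integer $N\geq1$, uniformly as $|z|\to\infty$,
\[
E_{\alpha,\beta}(z)=\frac{\chi}{\alpha}\,z^{(1-\beta)/\alpha}\exp(z^{1/\alpha})
-\sum_{i=1}^N\frac{z^{-i}}{\Gamma(\beta-i\alpha)}+O(|z|^{-N-1}).
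\]
\end{lemma}

We apply this with $z=-\lambda t^\alpha$, and write $s=(-\lambda)^{1/\alpha}$ where
$\chi=1$. With $c_T=T^{-\alpha}/\Gamma(1-\alpha)$, we obtain
\begin{align}
e_T(\lambda)&=\frac{\chi}{\alpha}e^{sT}+\frac{c_T}{\lambda}+O(|\lambda|^{-2})
&&(|\lambda|\to\infty),\label{eq:e}\\
k_\lambda(t)&=\frac{\chi}{\alpha}s^{1-\alpha}e^{st}
+O\big(t^{\alpha-1}(1+|\lambda|t^\alpha)^{-2}\big)
&&(\lambda\in\mathbb{C},\ t>0),\label{eq:k}\\
F_u(\lambda)&=\frac{\chi}{\alpha}s^{1-\alpha}\int_0^Te^{st}u(T-t)\,dt+o(1)
&&(|\lambda|\to\infty,\ u\in U_T).\label{eq:F}
\end{align}
The last line follows from the previous one by dominated convergence. Put
\[
\gamma=\frac1{2-\alpha}\in\Big(\frac12,1\Big),\qquad
\Sigma=\Big\{\zeta\neq0:\ |\arg\zeta|<\frac{\pi}{2\gamma}=\pi-\frac{\pi\alpha}{2}\Big\}.
\]
Let $\Hol$ be the ring of functions that are holomorphic in $\Sigma$, real on
$(0,\infty)$, and bounded by $C(1+|\zeta|)^N$ for some $C$ and $N$. In $\Sigma$ we have
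$\re s\leq0$ wherever $\chi=1$. Hence $e_T\in\Hol$ and $\F_T\subset\Hol$.

\begin{definition}
A set $\Lambda\subset(0,\infty)$ with finitely many points in each bounded interval is
\emph{thick} if $\sum_{\lambda\in\Lambda}\lambda^{-\gamma}=\infty$, and \emph{thin}
otherwise.
\end{definition}

\begin{lemma}[Blaschke's condition]\label{lem:bl}
A function in $\Hol$ that vanishes on a thick set is zero. A thin set $\Lambda$ is the
zero set of
\[
B(\zeta)=\prod_{\lambda\in\Lambda}
\frac{\lambda^\gamma-\zeta^\gamma}{\lambda^\gamma+\zeta^\gamma}.
\]
This function belongs to $\Hol$ and is continuous on $\overline\Sigma$, with $|B|\leq1$
in $\Sigma$ and $|B|=1$ on $\partial\Sigma$.
\end{lemma}

\begin{proof}
If $0\neq\Phi\in\Hol$, then $\Phi(w^{1/\gamma})(1+w)^{-M}$ is bounded in $\re w>0$ for
large $M$. Its zeros therefore satisfy $\sum\re w/(1+|w|^2)<\infty$. For thin $\Lambda$,
the product converges uniformly on bounded subsets of $\overline\Sigma$, and its
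properties follow from those of the factors.
\end{proof}

\begin{definition}\label{def:ind}
The actuators are \emph{independent} if the only $\Phi_1,\dots,\Phi_m\in\Hol$ such that
$\sum_j\Phi_j(\lambda_n)f^j_n=0$ for all $n$ are $\Phi_1=\dots=\Phi_m=0$.
\end{definition}

\begin{remark}\label{rem:weyl}
By Lemma~\ref{lem:bl}, a single actuator is independent if and only if the set
$\{\lambda_n:f_n\neq0\}$ is thick. By Weyl's law, this holds for every strategic actuator
when $d\geq2$. When $d=1$, the whole spectrum is thin.
\end{remark}

\section{Zeros of the Mittag-Leffler Function}\label{sec:zeros}

We need information on all the zeros of $E_\alpha$, so asymptotic formulas are not enough.

\begin{theorem}\label{thm:ray}
For $0<\alpha<1$, each ray from the origin contains at most one point at which $E_\alpha$
vanishes. Consequently, $e_{T_1}$ and $e_{T_2}$ have no common zero if $T_1\neq T_2$.
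\end{theorem}

\begin{proof}
The function $E_\alpha$ is positive on $[0,\infty)$, and it has no zeros with
$\pi\alpha\leq|\arg z|\leq\pi$ by a theorem of Sedletskii \cite{Sed}. By symmetry, we
need only consider zeros $z=s^\alpha$ with $0<\arg s<\pi$.

\emph{Step 1: an averaging formula.} For $|\arg s|<\pi$, the Hankel representation gives
(see \cite{GLL})
\[
\alpha E_\alpha(s^\alpha)=e^s-\psi(s),\qquad
\psi(s)=\frac{\alpha\sin\pi\alpha}{\pi}\int_0^\infty
\frac{s^\alpha t^{\alpha-1}e^{-t}\,dt}
{t^{2\alpha}-2s^\alpha t^\alpha\cos\pi\alpha+s^{2\alpha}} .
\]
For $|\arg\omega|<\pi\alpha$ define, with principal logarithms,
\[
W(\omega)=\frac{\log(1-\omega e^{-i\pi\alpha})-\log(1-\omega e^{i\pi\alpha})}{2\pi i}.
\]
Then $W(0)=0$ and
$W'(\omega)=\pi^{-1}\sin\pi\alpha/(1-2\omega\cos\pi\alpha+\omega^2)$. Integration by parts
yields
\begin{equation}\label{eq:avg}
\psi(s)=\int_0^\infty e^{-t}\,W\big((t/s)^\alpha\big)\,dt .
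\end{equation}
Write $W=a+ib$, and let $\eta=\arg\omega\in[0,\pi\alpha)$. We have
\[
b=\frac1{2\pi}\log\frac{|\omega-e^{-i\pi\alpha}|}{|\omega-e^{i\pi\alpha}|},
\]
so $b=0$ if $\eta=0$, and $b>0$ if $\eta>0$. The argument of $1-\omega e^{-i\pi\alpha}$
lies strictly between $0$ and $\eta+\pi(1-\alpha)$. That of $1-\omega e^{i\pi\alpha}$ lies
between $0$ and $\eta-\pi(1-\alpha)$. Hence
\begin{equation}\label{eq:a}
0<a<1-\alpha\ \text{ if }\eta\leq\pi(1-\alpha),\qquad |a|<\tfrac12\ \text{ otherwise}.
\end{equation}

\emph{Step 2: $|W(\omega)|<1$ for $|\arg\omega|\leq0.95\,\pi\alpha$.} By symmetry and
\eqref{eq:a}, we may assume $\eta>0$. Solving for $\omega$ gives
\[
\omega=\frac{\sin\pi W}{\sin\pi(W+\alpha)}
=\exp\Big(-\pi\int_0^\alpha\cot\pi(W+x)\,dx\Big).
\]
Taking arguments, we get
\begin{equation}\label{eq:poisson}
\eta=\pi\int_a^{a+\alpha}P(x)\,dx,\qquad
P(x)=\frac{\sinh2\pi b}{\cosh2\pi b-\cos2\pi x}.
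\end{equation}
No multiple of $2\pi$ intervenes, because $P$ is positive with mean value $1$, so that both
sides lie in $(0,\pi)$. Since $P\geq\tanh\pi b$ and $\tanh(0.6\pi)>0.95$, it follows that
$b<0.6$.

Suppose $|W|\geq1$. Then $|a|>0.8$, so $0.8<a<1-\alpha$ by \eqref{eq:a}. Moreover,
$1-a\leq b^2/(1+a)\leq b/3$. For $x\in[a,a+\alpha]$ we thus have $0<1-x\leq b/3<1/4$, and
\[
\cos2\pi x\geq1-\tfrac43b\geq e^{-2\pi b}.
\]
The first inequality is the concavity of the cosine on $[0,\pi/2]$. The second holds at
$b=0$ and $b=0.6$, hence in between by convexity. So $P\geq1$ on $[a,a+\alpha]$, and
\eqref{eq:poisson} gives $\eta\geq\pi\alpha$, a contradiction.

\emph{Step 3: conclusion.} By \eqref{eq:avg}, $\psi$ is positive on $(0,\infty)$, and
$1/\psi$ maps the upper and lower half-planes into themselves. So $L=\log(1/\psi)$ is
holomorphic in $|\arg s|<\pi$. For $\im s>0$ we have $0<\im L<\pi$, and the Schwarz--Pick
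lemma for $1/\psi$ gives
\begin{equation}\label{eq:pick}
|L'(s)|\leq1/\im s .
\end{equation}
By Step 2, $\re L>0$ for $|\arg s|\leq0.95\pi$.

Suppose that $s_l=r_le^{i\theta}$, $l=1,2$, give two zeros, with $r_1<r_2$ and
$0<\theta<\pi$. Then $s_l+L(s_l)\in2\pi i\mathbb{Z}$. With $h(r)=\re L(re^{i\theta})$,
this implies
\[
\im s_l>\pi,\qquad h(r_l)=-r_l\cos\theta .
\]
If $\theta\geq1.9$, then $-\cos\theta>0.32>1/\pi$. But \eqref{eq:pick} gives $|h'|<1/\pi$
on $[r_1,r_2]$, a contradiction.

If $\theta<1.9$, put $\nu=1/1.9$. The function $H(w)=\re L(w^{1/\nu})$ is positive and
harmonic in $\re w>0$, so $|\nabla H|\leq H/\re w$ by Harnack's inequality. Since
$\nu\theta<1$ and $\nu<0.53<\cos1$, we obtain
\[
rh'(r)\leq\frac{\nu}{\cos\nu\theta}\,h(r)<h(r).
\]
Thus $h(r)/r$ is strictly decreasing, again a contradiction.
\end{proof}

The next lemma says that the zeros of $e_T$ are numerous enough to determine a control up
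to a scalar.

\begin{lemma}\label{lem:div}
If $u\in U_T$ and $F_u/e_T$ is entire, then $F_u=ce_T$ and $u=cu_*$ for some
$c\in\mathbb{R}$. If $\alpha\geq1/2$, or if $u$ is bounded, then $c=0$.
\end{lemma}

\begin{proof}
Consider the circles $T|\lambda|^{1/\alpha}=(2j+1)\pi$ for large integers $j$. Where
$\chi=1$, the ratio of the first term of \eqref{eq:e} to the second is
$-s^\alpha e^{sT}/(\alpha c_T)$. Suppose its modulus lies in $[1/2,2]$. Then
$\re s=O(\log j)$, so $T\im s=\pm(2j+1)\pi+o(1)$ and $\arg s=\pm\pi/2+o(1)$. The ratio
then has argument $\pm\pi\alpha/2+o(1)$ modulo $2\pi$, and its real part is positive. In
every case, therefore, the sum of the two terms has at least half the modulus of the larger
one. Together with \eqref{eq:F}, this gives, on the circles,
\[
|e_T(\lambda)|\geq C^{-1}\big(\chi|e^{sT}|+|\lambda|^{-1}\big),\qquad
|F_u(\lambda)|\leq C|\lambda|^{1/\alpha}\big(\chi|e^{sT}|+1\big).
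\]
By Cauchy's inequalities, $F_u/e_T$ is a polynomial. It is $o(\lambda)$ as
$\lambda\to+\infty$, by \eqref{eq:e} and \eqref{eq:F}, so it is a real constant $c$.

By \eqref{eq:ustar}, all Taylor coefficients of $F_{u-cu_*}$ vanish. This means that the
integrable function $t^{\alpha-1}(u-cu_*)(T-t)$ is orthogonal to all polynomials in
$t^\alpha$. By Weierstrass' theorem, $u=cu_*$. Finally, $u_*$ is unbounded, and it is not in
$L^2(0,T)$ if $\alpha\geq1/2$.
\end{proof}

\section{Enlarged Controllability at Two Final Times}\label{sec:main}

\subsection{The lower bound}

\begin{theorem}\label{thm:main}
Assume that the actuators are independent, and let $T_1\neq T_2$ be positive. For every
finite dimensional subspace $G\subset L^2(\Omega)$,
\begin{equation}\label{eq:main}
\dim\big(Y_{T_1}(G)\cap Y_{T_2}(G)\big)\leq\dim G+\dim Z .
\end{equation}
In particular, $Y_{T_1}(0)\cap Y_{T_2}(0)=Z$. If $f^1$ is a zone actuator, or if $d\leq3$,
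then there are targets $G$ of every finite dimension for which equality holds in
\eqref{eq:main} for all $T_1\neq T_2$.
\end{theorem}

\begin{proof}
Let $\kappa=\dim G$, and suppose that \eqref{eq:main} fails. Then the intersection contains
a subspace $V$ with $\dim V=\kappa+1$ and $V\cap Z=\{0\}$. For each of the two times, choose
controls that steer a basis of $V$ into $G$, and extend the choice linearly. The final states
define linear maps $P_1,P_2:V\to G$.

We use a basic fact about singular matrix pencils. The $\kappa\times(\kappa+1)$ matrix
$P_1-xP_2$ has a nontrivial kernel over the field $\mathbb{R}(x)$. After clearing denominators
and dividing by a power of $x$, we get a kernel vector $v^0+xv^1+\dots+x^rv^r$ with $v^i\in V$
and $v^0\neq0$. Comparing coefficients, we find $g^0,\dots,g^{r+1}\in G$ such that
\[
P_1v^i=g^i,\qquad P_2v^i=g^{i+1}\quad(0\leq i\leq r),\qquad g^0=g^{r+1}=0 .
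\]
Write $e=e_{T_1}$ and $\tilde e=e_{T_2}$. By \eqref{eq:mild}, there are $F_{ij}\in\F_{T_1}$ and
$\tilde F_{ij}\in\F_{T_2}$ such that, with all functions evaluated at $\lambda_n$,
\begin{equation}\label{eq:chain}
g^i_n=e\,v^i_n+\sum_jF_{ij}f^j_n,\qquad
g^{i+1}_n=\tilde e\,v^i_n+\sum_j\tilde F_{ij}f^j_n .
\end{equation}
Eliminating $v^i_n$ gives
\[
\tilde e\,g^i_n-e\,g^{i+1}_n=\sum_j\big(\tilde eF_{ij}-e\tilde F_{ij}\big)f^j_n .
\]
Multiply by $e^i\tilde e^{\,r-i}$ and sum over $i$. The left side telescopes to zero. Hence
$\sum_j\Phi_j(\lambda_n)f^j_n=0$ for all $n$, where
\[
\Phi_j=\sum_{i=0}^re^i\tilde e^{\,r-i}\big(\tilde eF_{ij}-e\tilde F_{ij}\big)\in\Hol .
\]
By independence, each entire function $\Phi_j$ is identically zero. All its terms except
$\tilde e^{\,r+1}F_{0j}$ contain the factor $e$. By Theorem~\ref{thm:ray}, $F_{0j}/e$ is therefore
entire. Lemma~\ref{lem:div} gives $F_{0j}=c_je$, with $c_j=0$ if $\alpha\geq1/2$.

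Since $g^0=0$ and $e(\lambda_n)>0$, the first equation of \eqref{eq:chain} now gives
$v^0=-\sum_jc_jf^j$ as distributions in $\Omega$. As $v^0\in L^2(\Omega)$, the Dirac masses
contribute nothing to this sum. Thus $v^0\in V\cap Z=\{0\}$, a contradiction. This proves
\eqref{eq:main}. The case $G=\{0\}$ follows because $Z\subset Y_T(0)$ for all $T$.

For the last assertion, let $G$ be spanned by the functions
\[
z^l=\sum_n\frac{f^1_n}{\lambda_n+l}\,w_n,\qquad l=1,\dots,\kappa .
\]
They belong to $L^2(\Omega)$: for a pointwise actuator they are Green functions, which are square
integrable when $d\leq3$. They are linearly independent modulo $Z$. Indeed, by
Definition~\ref{def:ind}, a relation $\sum_la_lz^l\in Z$ makes $\sum_la_l/(\lambda+l)$ constant,
so that all $a_l$ vanish. By \eqref{eq:res}, the control $u_1(t)=e_t(-l)$, with the other controls
equal to zero, steers $z^l$ to $e_T(-l)z^l$. Hence $G\oplus Z\subset Y_T(G)$ for every $T$.
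\end{proof}

\begin{remark}
If only bounded controls are allowed, as in \cite{CEM}, then all $c_j$ vanish in this proof. In
that case \eqref{eq:main} holds without the term $\dim Z$, for every $\alpha\in(0,1)$.
\end{remark}

\subsection{One strategic actuator}

At a single final time there is no such restriction.

\begin{lemma}\label{lem:dense}
If the actuators are strategic, then $Y_T(0)$ is dense in $L^2(\Omega)$ for every $T>0$.
\end{lemma}

\begin{proof}
Let $f$ be one of the actuators, and take an integer $N\geq1$ with
$(\lambda_n^{1-N}f_n)\in\ell^2$. Choose a bounded $u\neq0$, supported in $[0,T/2]$ and orthogonal to
$(T-t)^{\alpha-1-i\alpha}$ for $1\leq i\leq N$. Then $F=F_u$ is not identically zero, by
Lemma~\ref{lem:div}. By Lemma~\ref{lem:asym},
\[
|F(\lambda)|\leq C(1+|\lambda|)^{-N-1}\qquad\text{for }|\arg\lambda|\leq\pi/4 .
\]
For $0<\tau\leq1$, the function
\[
F(\tau\lambda)=\tau^{-1}\int_0^{\tau^{1/\alpha}T}k_\lambda(t)\,u(T-\tau^{-1/\alpha}t)\,dt
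\]
belongs to $\F_T$. Since $1/e_T(\lambda_n)=O(\lambda_n)$, it follows that
\begin{equation}\label{eq:ytau}
y^\tau=-\sum_n\frac{F(\tau\lambda_n)}{e_T(\lambda_n)}f_nw_n\in Y_T(0).
\end{equation}

Let $\varphi$ be orthogonal to $Y_T(0)$, and put $a_n=\varphi_nf_n/e_T(\lambda_n)$. Then
$\sum|a_n|\lambda_n^{-N}<\infty$. The sum $\sum a_nF(\tau\lambda_n)$ is holomorphic in
$|\arg\tau|<\pi/4$ and vanishes on $(0,1]$, hence for all $\tau>0$. Taking Mellin transforms gives
\[
\Big(\int_0^\infty F(\tau)\tau^{z-1}d\tau\Big)\sum_na_n\lambda_n^{-z}=0,\qquad N<\re z<N+1 .
\]
The first factor is holomorphic and not identically zero, so the Dirichlet series vanishes.
Therefore $\sum_{\lambda_n=\lambda}\varphi_nf_n=0$ for every eigenvalue $\lambda$ and every actuator
$f$. Since the actuators are strategic, $\varphi=0$.
\end{proof}

Remark~\ref{rem:weyl}, Theorem~\ref{thm:main} and Lemma~\ref{lem:dense} give the result announced in
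\eqref{eq:intro}.

\begin{corollary}\label{cor:one}
Let $d\geq2$, and let system \eqref{eq:sys} have one actuator, which is strategic.
\begin{enumerate}
\item[(i)] If the system is $G$-controllable on a linear space $Y$ of data at two different times,
then $\dim G\geq\dim Y-1$. If $\alpha\geq1/2$, or if the actuator is pointwise, then
$\dim G\geq\dim Y$.
\item[(ii)] Every space $Y_T(0)$ is dense in $L^2(\Omega)$, but a datum $y^0\notin Z$ belongs to at
most one of them.
\end{enumerate}
\end{corollary}

\begin{remark}
Under these hypotheses, the minimum energy problem of \cite[Section 5]{KBT} with $G=\{0\}$ and
$y^0\notin Z$ is feasible for at most one $T$. For that $T$, there is only one feasible control, by
Lemmas~\ref{lem:bl} and~\ref{lem:div}.
\end{remark}

\section{The Role of the Independence Hypothesis}\label{sec:limits}

\subsection{The exact threshold for one actuator}

We first prove an interpolation lemma. Let $\Lambda$ be a nonempty thin set and
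$\lambda_*=\min\Lambda$. For $0<\delta<1/2$ and $R>\max(1,\lambda_*)$, put
\[
\Pi=\Big\{|\zeta|\geq\frac{\lambda_*}2,\ |\arg\zeta|\leq\delta\Big\}\cup
\Big\{|\zeta|\geq R,\ |\arg\zeta|\leq\frac\pi{2\gamma}-\frac1{|\zeta|}\Big\}\subset\Sigma .
\]
Because $\gamma<1$, the boundary of $\Pi$ is close enough to $\partial\Sigma$ for $1/B$ to be bounded
on it. Because $1/\alpha>1$, it is far enough from $\partial\Sigma$ for $\Pi$ to avoid the large zeros
of $e_T$. Both facts are checked below.

\begin{lemma}\label{lem:interp}
Let $h$ be holomorphic near $\Pi$ and real on $\Pi\cap\mathbb{R}$. Assume that
$h(\zeta)=c/\zeta+O(|\zeta|^{-2})$ on $\Pi$ for some constant $c$. Then, for every $T>0$, there is
$u\in L^\infty(0,T)$ such that $F_u=h$ on $\Lambda$.
\end{lemma}

\begin{proof}
For a finitely supported real family $(a_\lambda)_{\lambda\in\Lambda}$, put
\[
g=\sum a_\lambda k_\lambda,\qquad \rho(\zeta)=\sum\frac{a_\lambda}{\lambda-\zeta},\qquad
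\|g\|=\|g\|_{L^1(0,\infty)} .
\]

\emph{Step 1: a bound for $\rho$.} For $\re p\geq0$, the Laplace transform of $g$ is $\rho(-p^\alpha)$.
So $|\rho|\leq\|g\|$ outside $\Sigma$. The function $B\rho$ is holomorphic in $\Sigma$, continuous on
$\overline\Sigma$, and tends to zero at infinity. By the maximum principle, $|B\rho|\leq\|g\|$ in $\Sigma$.
Next,
\[
|B(\zeta)|^{-2}=\prod_{\lambda\in\Lambda}
\Big(1+\frac{4\lambda^\gamma\re\zeta^\gamma}{|\lambda^\gamma-\zeta^\gamma|^2}\Big).
\]
If $|\arg\zeta|\geq\delta$ or $|\zeta|\leq\lambda_*/2$, then
$|\lambda^\gamma-\zeta^\gamma|\geq C^{-1}\lambda^\gamma$. As $\Lambda$ is thin, for such $\zeta\in\Sigma$
we get
\begin{equation}\label{eq:rho}
|\rho(\zeta)|\leq\|g\|\exp(C\re\zeta^\gamma).
\end{equation}
Here and below, $C$ does not depend on $g$. On the unbounded parts of $\partial\Pi$ we have
$\re\zeta^\gamma=|\zeta|^\gamma\sin(\gamma/|\zeta|)\leq1$. Hence $|\rho|\leq C\|g\|$ on $\partial\Pi$. The
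same bound holds on the disc $|\zeta|\leq\lambda_*/2$.

\emph{Step 2: $\|g\|\leq C\|g\|_{L^1(0,T)}$.} If $|\arg p|\leq3\pi/4$, then $|\arg(-p^\alpha)|\geq\pi/4$.
Step 1, with Schwarz's lemma on the disc, gives for these $p$
\[
|\rho(-p^\alpha)-\rho(0)|\leq C\|g\|\,|p|^\alpha\exp(C|p|^{\alpha\gamma}).
\]
We invert the Laplace transform along the rays $\arg p=\pm3\pi/4$. Constants contribute nothing, so
\[
g(t)=\frac1{2\pi i}\int e^{pt}\big(\rho(-p^\alpha)-\rho(0)\big)\,dp .
\]
Since $\alpha\gamma<1$, this formula bounds the holomorphic function $g$ by $C\|g\|$ on each compact subset
of the sector $|\arg t|<\pi/4$. It also gives $|g(t)|\leq C\|g\|t^{-1-\alpha}$ for $t\geq T$.

Suppose that $\|g_j\|=1$ and $\|g_j\|_{L^1(0,T)}\to0$. By Montel's theorem, a subsequence converges locally
uniformly in the sector. The limit vanishes on $(0,T)$, hence everywhere. Dominated convergence on
$(T,\infty)$ then gives $\|g_j\|\to0$ along the subsequence, which is absurd.

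\emph{Step 3: duality.} By the residue theorem,
\[
\sum a_\lambda h(\lambda)=c\rho(0)-\frac1{2\pi i}\int_{\partial\Pi}
\Big(h(\zeta)-\frac c\zeta\Big)\rho(\zeta)\,d\zeta .
\]
By Steps 1 and 2, this is at most $C\|g\|_{L^1(0,T)}$ in modulus. The Hahn--Banach theorem gives
$v\in L^\infty(0,T)$ with $\int_0^Tk_\lambda v=h(\lambda)$ for all $\lambda\in\Lambda$. Take $u(t)=v(T-t)$.
\end{proof}

We can now treat all targets defined by the vanishing of a set of modes. The case $S=\mathbb{N}$ below is
null controllability.

\begin{theorem}\label{thm:dich}
Let system \eqref{eq:sys} have one actuator $f$. For $S\subset\mathbb{N}$, put
\[
G_S=\{y\in L^2(\Omega):y_n=0\text{ for all }n\in S\},\qquad
\Lambda_S=\{\lambda_n:n\in S,\ f_n\neq0\}.
\]
\begin{enumerate}
\item[(i)] If $\Lambda_S$ is thin, in particular if $d=1$, then $Y_T(G_S)$ does not depend on $T>0$.
\item[(ii)] If $\Lambda_S$ is thick and $T_1\neq T_2$, then neither of $Y_{T_1}(G_S)$ and $Y_{T_2}(G_S)$
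contains the other. Their intersection consists of the $y^0\in L^2(\Omega)$ such that $y^0_n=cf_n$ on $S$ for
some constant $c$, where $c=0$ if $\alpha\geq1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $\Lambda=\Lambda_S$ is nonempty. Let $u\in U_{T_1}$ steer $y^0$ into $G_S$, so that
\begin{equation}\label{eq:mom}
e_{T_1}(\lambda_n)y^0_n+F_u(\lambda_n)f_n=0\qquad(n\in S).
\end{equation}
Let $T_2>0$ and $q=e_{T_2}/e_{T_1}$. Multiplying \eqref{eq:mom} by $q(\lambda_n)$, we see that it suffices to
find an element of $\F_{T_2}$ equal to $qF_u$ on $\Lambda$.

Let $\zeta$ be large, with $|\arg\zeta|\leq\pi/(2\gamma)-1/|\zeta|$. Where $\chi=1$, the number
$s=(-\zeta)^{1/\alpha}$ satisfies
\[
\frac\pi2+\frac1{\alpha|\zeta|}\leq|\arg s|\leq\frac{3\pi}4,\qquad\text{so}\qquad
\re s\leq-C^{-1}|\zeta|^{1/\alpha-1}.
\]
Hence, for $t$ bounded away from zero, $e^{st}$ decays there faster than any power of $|\zeta|$. By \eqref{eq:e}
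and the positivity of $e_{T_1}$ on $(0,\infty)$, we can choose $R$ large, and then $\delta$ small, so that
$e_{T_1}$ has no zero in $\Pi$. By Lemma~\ref{lem:asym}, $q$ has on $\Pi$ an asymptotic expansion
$\sum_{j\geq0}q_j\zeta^{-j}$ to every order, with real coefficients.

Split the integral defining $F_u$ at $t=\min(T_1,T_2)$. The first part is a function $F\in\F_{T_2}$. The second is
$O(|\zeta|^{-2})$ on $\Pi$, by \eqref{eq:k}. Since $F$ grows at most polynomially on $\Pi$, for $N$ large we have
\[
qF_u=\sum_{j<N}q_j\zeta^{-j}F+O(|\zeta|^{-2})\qquad\text{on }\Pi .
\]
By \eqref{eq:res} with $\mu=0$, the operator $JF(\zeta)=(F(\zeta)-F(0))/\zeta$ maps $\F_{T_2}$ into itself. The
difference $\zeta^{-j}F-J^jF$ is a linear combination of $\zeta^{-1},\dots,\zeta^{-j}$. Therefore
\[
h=qF_u-\sum_{j<N}q_jJ^jF
\]
satisfies the hypotheses of Lemma~\ref{lem:interp}, and agrees on $\Lambda$ with an element of $\F_{T_2}$. The same
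is then true of $qF_u$.

(ii) Suppose that $u$ and $\tilde u$ steer $y^0$ into $G_S$ at the times $T_1$ and $T_2$. Then
$e_{T_2}F_u-e_{T_1}F_{\tilde u}$ vanishes on $\Lambda_S$, hence identically by Lemma~\ref{lem:bl}. By
Theorem~\ref{thm:ray} and Lemma~\ref{lem:div}, $u=-cu_*$, with $c=0$ if $\alpha\geq1/2$. So $y^0_n=cf_n$ on $S$.
The converse follows from \eqref{eq:ustar}.

Finally, the construction \eqref{eq:ytau} applies to any actuator. With $T=T_1$ and $\tau=1$, it gives a datum that
is steered to zero by a nonzero bounded control. That control is not a multiple of $u_*$, so the datum is not in
$Y_{T_2}(G_S)$. The roles of $T_1$ and $T_2$ can be exchanged.
\end{proof}

\subsection{Several zone actuators}

For $m\geq2$, strategic actuators need not be independent, although generic ones are.

\begin{theorem}\label{thm:several}
Let $d\geq2$, and assume that the spectrum is simple.
\begin{enumerate}
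\item[(i)] Let $D_1,\dots,D_m\subset\overline\Omega$ be closed sets with nonempty interior. The independent
$m$-tuples form a dense $G_\delta$ subset of $L^2(D_1)\times\dots\times L^2(D_m)$. Theorem~\ref{thm:main} applies
to each of them.
\item[(ii)] There are two zone actuators $f^1,f^2\in L^2(\Omega)$, with $f^1$ strategic, for which
$\bigcap_{T>0}Y_T(0)$ is dense in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) After division by a power of $1+\zeta$, the functions in a relation $\sum_j\Phi_j(\lambda_n)f^j_n=0$ are bounded.
For an integer $N$ and a rational $x>0$, consider the tuples that admit a relation with $|\Phi_j|\leq N$ on $\Sigma$
and $\sum_j|\Phi_j(x)|\geq1$. They form a closed set, by Montel's theorem. The union of these countably many sets is
the set of dependent tuples. It remains to prove that its complement is dense.

We claim that $L^2(D)$ contains $m$ independent actuators whenever $D$ has nonempty interior. For a ball
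$D'\Subset D\cap\Omega$, the local Weyl law \cite[Section 17.5]{Hor} gives
\[
\frac1N\sum_{n\leq N}\int_{D'}w_n^2\longrightarrow\frac{|D'|}{|\Omega|}.
\]
Hence $\|w_n\|_{L^2(D)}$ is bounded below on a set of indices of positive lower density. The corresponding eigenvalues
form a thick set, since $\lambda_n^{-\gamma}\geq C^{-1}/n$. The restrictions $w_n|_D$ form a Bessel sequence. We now use
the Feichtinger conjecture, which is a theorem by \cite{CCLV,MSS}: a Bessel sequence whose norms are bounded below is a
finite union of Riesz sequences. One of these Riesz sequences has a thick set of eigenvalues. Split its index set into
disjoint sets $S_1,\dots,S_m$, each with a thick set of eigenvalues. By the Riesz property, there are $g^l\in L^2(D)$ with
$g^l_n=1/n$ on $S_l$ and $g^l_n=0$ on the other $S_i$. They are independent by Lemma~\ref{lem:bl}, which proves the claim.

Real sequences form a module over the integral domain $\Hol$, with $\Phi\cdot(a_n)=(\Phi(\lambda_n)a_n)$. Extend scalars
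to the field of fractions of $\Hol$. Independence then becomes linear independence in a vector space. Suppose that
$j\leq m$ and that $f^1,\dots,f^{j-1}$ are independent. The $f\in L^2(D_j)$ whose image lies in the span of their images
form a real linear subspace. By the claim, this subspace is proper, so its complement is dense. Choosing $f^1,\dots,f^m$
one after the other proves density.

(ii) Put $\mu_j=1+j^2$ for $j\geq0$. These numbers form a thin set. With $x^2=\lambda-1$, define the entire functions of
$\lambda$
\[
\sigma(\lambda)=\frac{x\sin\pi x}{\pi},\qquad
\sigma_l(\lambda)=\frac{\sigma(\lambda)}{\lambda-\mu_l}
=\frac{(-1)^l}{\pi}\int_0^\pi\cos(l\xi)\cos(x\xi)\,d\xi\quad(l\geq0).
\]
The partial fraction expansion of the cosecant reads $1/\sigma=\sum_{j\geq0}\beta_j/(\lambda-\mu_j)$, with $\beta_0=1$ and
$\beta_j=2(-1)^j$ for $j\geq1$. Define the actuators, and data $z^l$, by
\[
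f^1_n=e^{-\lambda_n},\qquad f^2_n=\sigma(\lambda_n)e^{-\lambda_n},\qquad
z^l_n=\sigma_l(\lambda_n)e^{-\lambda_n}.
\]

Fix $l$ and $T$. Let $B_l$ be the product of Lemma~\ref{lem:bl} for $\{\mu_j:j\neq l\}$. Lemma~\ref{lem:interp}, applied to
a multiple of $B_l(\zeta)/\zeta^2$, gives a bounded control $u_1$ with
\[
F_{u_1}(\mu_j)=0\quad(j\neq l),\qquad \beta_lF_{u_1}(\mu_l)=-e_T(\mu_l).
\]
Put $u_2(t)=e_t(\mu_l)+\sum_j\beta_j(k_{\mu_j}*u_1)(t)$. The series converges uniformly, because
$\|k_{\mu_j}\|_{L^1(0,\infty)}=1/\mu_j$. By \eqref{eq:res},
\[
F_{u_2}(\lambda)=-\frac{e_T(\lambda)-e_T(\mu_l)}{\lambda-\mu_l}
-\sum_j\beta_j\frac{F_{u_1}(\lambda)-F_{u_1}(\mu_j)}{\lambda-\mu_j}
=-\frac{e_T(\lambda)}{\lambda-\mu_l}-\frac{F_{u_1}(\lambda)}{\sigma(\lambda)} .
\]
Thus $e_T\sigma_l+F_{u_1}+\sigma F_{u_2}=0$, and $z^l\in Y_T(0)$ for every $T$.

Let $\varphi$ be orthogonal to all the $z^l$. The entire function
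$\xi\mapsto\sum_n\varphi_ne^{-\lambda_n}\cos(\xi\sqrt{\lambda_n-1})$ has zero cosine coefficients on $(0,\pi)$, so it vanishes.
Its derivatives at $0$ give $\sum_n\varphi_ne^{-\lambda_n}p(\lambda_n)=0$ for every polynomial $p$. So the Dirichlet series
$\sum_n\varphi_ne^{-t\lambda_n}$ vanishes to infinite order at $t=1$, hence identically. As the spectrum is simple, $\varphi=0$.
\end{proof}

\section{Examples}\label{sec:ex}

The examples of \cite{KBT} have $\alpha=0.4$ and $\Omega=(0,1)$. By Theorem~\ref{thm:dich}, their null controllable data do not
depend on $T$. We now move them to a rectangle $\Omega=(0,1)\times(0,\ell)$, where
\[
w_{ij}=\frac2{\sqrt\ell}\sin(i\pi x_1)\sin(j\pi x_2/\ell),\qquad
\lambda_{ij}=\pi^2(i^2+j^2/\ell^2).
\]
The spectrum need not be simple. We allow any $\alpha\leq2/3$, that is, $\gamma\leq3/4$.

Let $I,J\subset\mathbb{N}$ be infinite sets with bounded gaps. For large $r$, take the largest $i\in I$ with
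$\lambda_{i,\min J}\leq r$, and then the largest $j\in J$ with $\lambda_{ij}\leq r$. Then $r-\pi^2i^2=O(r^{1/2})$ and
$j=O(r^{1/4})$. This classical greedy argument shows that
\begin{equation}\label{eq:gaps}
[r-Cr^{1/4},r]\cap\{\lambda_{ij}:i\in I,\ j\in J\}\neq\emptyset\qquad\text{for all large }r .
\end{equation}
A set that meets all these intervals has at least a constant times $r^{3/4}$ points in $[r,2r]$, so it cannot be thin.

\subsection{Example 1: a zone actuator}

Let $f$ be the indicator function of a rectangle $[a_1,b_1]\times[a_2,b_2]\subset\overline\Omega$ of positive area. Up to a
nonzero constant, $ijf_{ij}$ equals
\[
\big(\cos i\pi a_1-\cos i\pi b_1\big)\big(\cos(j\pi a_2/\ell)-\cos(j\pi b_2/\ell)\big).
\]
Each factor is an almost periodic sequence that is nonzero at the index $1$, hence on a set with bounded gaps. By \eqref{eq:gaps},
the actuator is independent.

For the constant control $u=-1$ we have $F_u(\lambda)=-(1-e_T(\lambda))/\lambda$. This control therefore steers the datum
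\[
y^0=\sum_{i,j}\frac{1-E_\alpha(-\lambda_{ij})}{\lambda_{ij}E_\alpha(-\lambda_{ij})}\,f_{ij}w_{ij}\in L^2(\Omega)
\]
to zero at time $T=1$. Since $u$ is not a multiple of $u_*$, the proof of Theorem~\ref{thm:dich}(ii) shows that no control in $U_T$
steers $y^0$ to zero at any time $T\neq1$.

\subsection{Example 2: any number of pointwise actuators}

Let $b^1,\dots,b^m$ be arbitrary distinct points of the rectangle. We show that the actuators $\delta_{b^1},\dots,\delta_{b^m}$ are
independent.

The vectors $v_{ij}=(w_{ij}(b^1),\dots,w_{ij}(b^m))$ span $\mathbb{R}^m$, because the Dirac masses are linearly independent. Choose a
basis $v^1,\dots,v^m$ among them, and $\varepsilon>0$ such that $\max_l|x\cdot v^l|>\varepsilon|x|$ for all $x\neq0$. By almost
periodicity, there are infinite sets $I_l,J_l$ with bounded gaps such that $|v_{ij}-v^l|\leq\varepsilon$ on $I_l\times J_l$.

Suppose that $0\neq\Phi\in\Hol^m$ satisfies $\Phi(\lambda_{ij})\cdot v_{ij}=0$ for all $i,j$. Using the bilinear dot product, put
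\[
Q_l=(\Phi\cdot v^l)^2-\varepsilon^2\,\Phi\cdot\Phi\in\Hol .
\]
Then $Q_l(\lambda_{ij})\leq0$ on $I_l\times J_l$. On the other hand, at each positive point where $\Phi\neq0$, some $Q_l$ is positive.
By \eqref{eq:gaps} and the intermediate value theorem, the product of those $Q_l$ that are not identically zero vanishes somewhere in
every interval $[r-Cr^{1/4},r]$ with $r$ large. This contradicts Lemma~\ref{lem:bl}.

So Theorem~\ref{thm:main} applies, with $Z=\{0\}$. On a rectangle, for $\alpha\leq2/3$, no finite family of pointwise actuators can
steer a nonzero datum to zero at two different times.

\section{Conclusion}\label{sec:concl}

For one strategic actuator, the enlarged controllability stated in \cite{KBT} holds at each final time on a dense space of data. On an
interval, that space can be chosen independently of the time. In dimension $d\geq2$, a space that serves for two final times has
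dimension at most $\dim G+1$. For one actuator, the passage from one behavior to the other is decided by the series
$\sum\lambda^{-1/(2-\alpha)}$ over the excited eigenvalues.

Some questions remain open. We do not know whether several pointwise actuators are independent on a general domain of dimension
$d\geq2$. The actuators in Theorem~\ref{thm:several}(ii) act on the whole domain, and we do not know whether a pair with small supports
can have the same property. Finally, the infinite dimensional targets treated here are those defined by the vanishing of modes. Regional
targets, which consist of the states vanishing on a subregion, require other arguments.

\begin{thebibliography}{99}

\bibitem{CCLV} P. G. Casazza, O. Christensen, A. M. Lindner and R. Vershynin, Frames and the Feichtinger conjecture,
\emph{Proc. Amer. Math. Soc.} 133 (2005), 1025--1033.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri and L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution
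equations, arXiv:2612.17757 (2026).

\bibitem{Dj} M. M. Djrbashian, On the completeness of a system of Mittag-Leffler type (in Russian),
\emph{Dokl. Akad. Nauk SSSR} 219 (1974).

\bibitem{EP} A. El Jai and A. J. Pritchard, \emph{Sensors and Controls in the Analysis of Distributed Systems}, Ellis Horwood, 1988.

\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension,
\emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

\bibitem{GLL} R. Gorenflo, J. Loutchko and Yu. Luchko, Computation of the Mittag-Leffler function $E_{\alpha,\beta}(z)$ and its derivative,
\emph{Fract. Calc. Appl. Anal.} 5 (2002), 491--518.

\bibitem{HK} A. Hartmann and A. Koenig, Control of the half-heat equation, arXiv:2502.15532 (2025).

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

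\bibitem{IP} S. Ivanov and L. Pandolfi, Heat equation with memory: lack of controllability to rest,
\emph{J. Math. Anal. Appl.} 355 (2009), 1--11.

\bibitem{KBT} T. Karite, A. Boutoulout and D. F. M. Torres, Enlarged controllability and optimal control of sub-diffusion processes with
Caputo fractional derivatives, \emph{Progr. Fract. Differ. Appl.} 6 (2020); arXiv:1911.10199.

\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, 1988.

\bibitem{LZ} Q. L\"u and E. Zuazua, On the lack of controllability of fractional in time ODE and PDE,
\emph{Math. Control Signals Systems} 28 (2016), Art.~10.

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: mixed characteristic polynomials and the
Kadison--Singer problem, \emph{Ann. of Math.} 182 (2015), 327--350.

\bibitem{MK} R. Metzler and J. Klafter, The random walk's guide to anomalous diffusion: a fractional dynamics approach,
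\emph{Phys. Rep.} 339 (2000), 1--77.

\bibitem{MZ} S. Micu and E. Zuazua, On the controllability of a fractional order parabolic equation,
\emph{SIAM J. Control Optim.} 44 (2006), 1950--1972.

\bibitem{Pod} I. Podlubny, \emph{Fractional Differential Equations}, Academic Press, 1999.

\bibitem{PS} A. Yu. Popov and A. M. Sedletskii, Distribution of roots of Mittag-Leffler functions,
\emph{J. Math. Sci.} 190 (2013), 209--409.

\bibitem{SY} K. Sakamoto and M. Yamamoto, Initial value/boundary value problems for fractional diffusion-wave equations and applications to
some inverse problems, \emph{J. Math. Anal. Appl.} 382 (2011), 426--447.

\bibitem{Sch} L. Schwartz, \emph{\'Etude des sommes d'exponentielles}, 2nd ed., Hermann, 1959.

\bibitem{Sed} A. M. Sedletskii, Nonasymptotic properties of roots of a Mittag-Leffler type function,
\emph{Math. Notes} 75 (2004), 372--386.

\bibitem{Seid} T. I. Seidman, Time-invariance of the reachable set for linear control problems,
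\emph{J. Math. Anal. Appl.} 72 (1979), 17--20.

\end{thebibliography}

\end{document}
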